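# The I/O Cost of Approximate Online Event Detection at Small Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **approximate online event-detection problem** of Bender et al., a stream of $N$ keys arrives one at a time. Each key must be reported by its $T$th occurrence, but not while its count is at most $T-\Delta$. With $M$ words of RAM, their external-memory algorithm for arbitrary streams needs $T>N/M$. We ask how much the **slack** $\Delta$ is worth below this threshold.

Assume keys of $w$ bits with $3\log N\le w=O(\log N)$, blocks of $B$ words with $\log^2N\le B\ll M\le N^{1-\Omega(1)}$, and $2\Delta\le T\le N/(100Mw)$. Let $L=\lceil\log_B\frac NM\rceil$ and $\ell=\lceil\log_B\frac N{TM}\rceil$. We prove that every algorithm that is correct on a whole stream with probability $2/3$ needs
$$\Omega\left(\frac1\Delta+\frac\ell L\min\Big\{1,\frac\ell\Delta\Big\}\right)$$
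I/Os per item, with no indivisibility assumption. We also give an algorithm that never errs and whose expected cost matches this bound up to an additive $O(\frac1B\log\frac NM)$. The bound is therefore tight for $\Delta\le B/\log N$.

In particular, when $T\le(N/M)^{1-\Omega(1)}$, a slack of $\log_B(N/M)$ occurrences gives no asymptotic saving over one hash-table access per item. We prove corresponding bounds for power-law streams with exponent above $2$ and sufficiently small thresholds.

## 1 Introduction

A monitor for a high-rate stream has to raise an alert as soon as some key has been seen too often. When the threshold is low, the counts do not fit in RAM, and the monitor's speed is set by how often it accesses storage. Bender, Berry, Farach-Colton, Johnson, Kroeger, Pandey, Phillips and Singh [2] formalized this task as the **online event-detection problem** (OEDP).

We study their approximate version, with integer threshold $T=\phi N$ and integer slack $\Delta=\epsilon N$. An algorithm is **correct** on a stream of $N$ items if

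- (a) every key that occurs $T$ times is reported before the item following its $T$th occurrence is read,
- (b) no key is reported while its count is at most $T-\Delta$, and
- (c) no key is reported twice.

The case $\Delta=1$ is the exact OEDP.

**Small thresholds.** For $\phi\ge2/M$, the algorithm of [2] costs $O((\frac1B+\frac1T)\log\frac NM)$ I/Os per item. The motivating applications have much smaller thresholds, such as $T=24$ in the Firehose benchmark. To go below $\phi=1/M$, the authors either delay the reports or assume a power law. For exponent $\theta$, their power-law algorithm needs $T$ to be of order $(N/M)^{1/(\theta-1)}$ or larger. They give no I/O lower bound beyond the cost of a scan.

**Slack in the count.** Follow-up work [10, 12] introduces *count stretch*, which lets a report be late by some number of further occurrences. After a shift of the threshold, this is the problem above. The count-stretch guarantees in that work assume a power law.

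**Limits of buffering.** Buffered dictionaries are well understood [14, 13, 6]. Verbin and Zhang [13] show that if insertions cost $1-\Omega(1)$ I/Os, then membership queries cost $\Omega(\log_BN)$. Iacono and Pătraşcu [6] extend this to a tradeoff. These results explain why exact detection of a second occurrence is expensive. However, they hide only one occurrence of a key, and an algorithm with slack can afford to overlook one occurrence.

**No false negatives.** The dictionary bounds tolerate a constant error probability per query, and no argument with that property can prove our bound. Take $\Delta=T/2$, sample items at a rate that is a large constant times $1/T$, and count the samples in a hash table. This costs $O(1/T)$ I/Os per item and treats each fixed key correctly with probability $0.99$. The logarithmic factor below is the price of getting every key right, as [2] requires.

### Results

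We assume throughout that $N$ is large and that, for a sufficiently large constant $c_0$,
$$3\log N\le w=O(\log N),\qquad \log^2N\le B\le M/c_0,\qquad M\le N^{1-\Omega(1)},\qquad 1\le\Delta\le T/2. \tag{1}$$
Define
$$L=\Big\lceil\log_B\frac NM\Big\rceil,\qquad \ell=\max\Big\{1,\Big\lceil\log_B\frac1{\phi M}\Big\rceil\Big\},\qquad \Psi=\frac1\Delta+\frac\ell L\min\Big\{1,\frac\ell\Delta\Big\}.$$
Our main result is a lower bound in the cell-probe model.

**Result 1.** *Assume (1) and $\phi\le1/(100Mw)$. Every randomized algorithm that is correct on each stream with probability at least $2/3$ makes $\Omega(\Psi)$ expected I/Os per item on some stream.*

The bound can be met, up to the cost of indexing the stream.

**Result 2.** *Assume (1). For every $\phi$, there is an algorithm that is always correct and makes $O(\Psi+\frac1B\log\frac NM)$ expected I/Os per item.*

So, for $\phi\le1/(100Mw)$ and $\Delta\le B/\log N$, the complexity is $\Theta(\Psi)$. When $T\le(N/M)^{1-\Omega(1)}$, we have $\ell=\Theta(L)$ and there are three regimes.

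| Slack | I/Os per item |
|---|---|
| $\Delta\le L$ | $\Theta(1)$ |
| $L\le\Delta\le B/\log B$ | $\Theta(L/\Delta)$ |
| $\Delta\ge B/\log B$ | $O(\frac1B\log\frac NM)$ |

For these thresholds, a slack of order $B/\log B$ is necessary and sufficient to report immediately at the ingestion cost of [2]. For larger thresholds, the dependence on $\ell$ is quadratic. For example, $\Psi=\Theta(1/\Delta)$ whenever $\ell\le\sqrt L$.

Finally, we consider power-law streams with thresholds polynomially below those supported in [2].

**Result 3.** *Assume (1), let $\theta>2$ be constant, and let $T^{\theta-1}\le(N/M)^{1-\Omega(1)}$. On arbitrarily ordered power-law streams with exponent $\theta$ (defined in Section 6), the bounds of Results 1 and 2 hold with $\Psi$ replaced by $\min\{1,L/\Delta\}^{\theta-1}$.*

**Techniques.** The lower bound uses geometrically shrinking epochs [4] and cell sampling [11], a combination due to Larsen [8]. Such arguments normally alter one epoch at a time. We must insert the same key into many epochs at once, and each insertion can change which blocks are read later.

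We handle this by running the algorithm on a tree of independent inputs. We show that a constant fraction of the keys have a path in the tree along which they can be inserted unnoticed many times. Choosing among independent runs is related to rejection sampling in message compression [5]. Masking a set with a random sample and studying the posterior is an idea from proofs of the spread lemma [1, 9].

The algorithms combine the leveled tables of [2] with the local-threshold rule used in distributed counting [7].

## 2 Preliminaries

**Model.** RAM holds $M$ words and each disk block holds $B$ words. Keys and block addresses are $w$-bit words, and $U=\{0,1\}^w$ is the set of keys. An I/O reads one block and may rewrite it. The *state* is the content of RAM and disk. Streams are fixed before the algorithm's random choices. Logarithms are binary unless a base is shown.

In the lower bounds, the state may consist of arbitrary bits. Computation is free, as is access to the current time and to a read-only random string. Reports go to a write-only output at no cost.

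We describe our algorithms with $O(M)$ words of RAM. Dividing $M$ by a constant does not change their bounds.

**Information about one entry.** For a distribution $\pi$ on $U^n$, define its **key density** as
$$\rho(x)=\frac{|U|}n\,\mathbb E_{X\sim\pi}\,\#\{i:X_i=x\}.$$
The following facts are standard.

**Lemma 1.** *Let $X$ be uniform on $U^n$ and independent of $E$, and suppose $I(X;Y\mid E)\le an$. Let $\rho$ be the key density of the law of $X$ given $(E,Y)$. Under $\mathbb P$, let $x$ be an independent uniform key. Under $\mathbb Q$, let $x$ be the entry of $X$ at an independent uniform position. Then:*

1. *the law of $(E,Y,x)$ under $\mathbb Q$ has density $\rho(x)$ with respect to its law under $\mathbb P$;*
2. *these two laws have total variation distance at most $\sqrt a$;*
3. *$\mathbb Q(\rho(x)>\Lambda)\le(a+1)/\log\Lambda$ for every $\Lambda>1$.*

*Proof.* Part 1 restates the definition of $\rho$. Since the entries of $X$ are independent,
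$$\mathbb E_{\mathbb Q}\log\rho(x)=I_{\mathbb Q}(x;Y\mid E)\le\frac1n\sum_iI(X_i;Y\mid E)\le a.$$
Pinsker's inequality gives part 2. The negative part of $\log\rho(x)$ has $\mathbb Q$-expectation $\mathbb E_{\mathbb P}[\rho\log(1/\rho);\,\rho<1]\le1$. So the positive part has expectation at most $a+1$, and Markov's inequality gives part 3. ∎

## 3 Carry Cascades and Online Event Detection

In this section we prove Result 2. We first replace the stream by a shorter one in which each item stands for $g$ occurrences of a key.

### 3.1 Carry cascades

**Layout.** A **cascade** with fan-out $\lambda\ge2$ and carry size $g$ receives at most $n>M$ items. It has $d=1+\lceil\log_\lambda(n/M)\rceil$ levels, each a table of keys and counts. Level $0$ is in RAM, and the other levels are sorted arrays.

An arriving item increments its count on level $0$. After every $M\lambda^i$ items, level $i<d-1$ is merged into level $i+1$ and emptied, with smaller $i$ handled first. Whenever a count becomes at least $g$, we subtract $g$ from it and emit the key as a **carry**.

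Level $i$ holds at most $M\lambda^i$ entries, so the cascade costs $O(\lambda d/B)$ I/Os per item. Between items, it retains at most $d(g-1)$ occurrences of any key.

**Lemma 2.** *Let $c\ge1$ be constant, $M<n\le N$, $e=\lceil\log_B(n/M)\rceil$, and $\sigma>0$. There are an integer $g=\Theta(1+\sigma/e)$ and a deterministic structure for up to $n$ items such that, after each item, every key $x$ satisfies*
$$0\le\mathrm{count}(x)-g\cdot\mathrm{carries}(x)<\sigma .$$
*Its amortized cost is $O(\frac1B\log\frac NM+\frac eL\,g^{-c})$.*

*Proof.* Let $\lambda=\lceil B^{1/(2+4c)}\rceil$, $d=1+\lceil\log_\lambda(n/M)\rceil=\Theta(e)$, and $g_0=\lceil\sigma/d\rceil$. Note that $d(g_0-1)<\sigma$.

If $g_0\le\lambda^2$, use one cascade with fan-out $\lambda$ and carry size $g=g_0$. We have $L\le\sqrt B$ and $\lambda g^c\le\lambda^{1+2c}=O(\sqrt B)$. Hence its cost is $O(\lambda e/B)=O(\frac eLg^{-c})$.

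If $g_0>\lambda^2$, use two cascades. The first has fan-out $2$ and carry size $\lambda$, so it has at most $d\lceil\log\lambda\rceil$ levels. Its carries feed the second, which has fan-out $\lambda$ and carry size $g'=\lfloor g_0/(2\lambda)\rfloor$. Each output carry stands for $g=\lambda g'\in[g_0/4,g_0/2]$ occurrences. Since $\lambda$ is large, the number of retained occurrences of a key is at most
$$d\lambda\lceil\log\lambda\rceil+d\lambda(g'-1)\le d(g_0-\lambda)<\sigma .$$
The second cascade receives at most one item per $\lambda$ input items. The two together therefore cost $O(\frac1B\log\frac NM)$ per input item. ∎

**Theorem 1.** *Under (1), there is an always-correct algorithm with expected amortized cost $O(\frac1B\log\frac NM+\min\{1,L/\Delta\})$.*

*Proof.* Apply Lemma 2 with $c=1$, $n=N$ and $\sigma=\Delta$. Count the carries in a hash table on disk, and report $x$ when $g\cdot\mathrm{carries}(x)$ first exceeds $T-\Delta$. The two inequalities of Lemma 2 give (b) and (a). There are at most $N/g$ carries, and each costs $O(1)$ expected I/Os. ∎

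### 3.2 Large thresholds

Theorem 1 already gives Result 2 if $\Delta\ge B$ or $L\le20\ell$. Assume now that $\Delta<B$ and $L>20\ell$. Put $H=N/T$ and $r=\lfloor(L-2)/\ell\rfloor=\Theta(L/\ell)$. Then
$$H\le MB^\ell,\qquad T\ge B^{19},\qquad r^2\le B,\qquad MB^{\ell r}\le N/B .$$
Few keys ever come near the threshold. We can store many copies of them, arranged so that one I/O tests about $r$ keys.

**Lemma 3.** *A set undergoing at most $4H$ updates can be maintained with $O(N/B)$ I/Os in total, so that any batch of $M$ distinct keys in RAM can be tested for membership with $O(M/r)$ expected I/Os.*

*Proof.* Form $\lceil M/r^2\rceil$ groups of $r$ rows, with $B^\ell$ cells in each row. One cell per row is always empty. A pairwise independent hash function maps keys to the remaining cells.

For each group, and each choice of one cell from each of its rows, store a *record*: a linked list of blocks holding the entries of those $r$ cells. There are at most $N/B$ records. An update appends an entry, or a tombstone, to the $B^{\ell(r-1)}$ records containing its cell. All updates together cost $O(HB^{\ell(r-1)})=O(N/B)$.

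To test a batch, process each group in rounds. A round takes one untested key from each row and reads the corresponding record. Rows with no untested key use their empty cell.

The number of batch keys in a row has mean and variance at most $r$. Its expected maximum over a group is thus at most $r+\sqrt{r\cdot r}=2r$, and we read $O(M/r)$ records in expectation. The cell of a given key has expected size $O(r)$. So the records read hold $O(Mr)$ entries in expectation, which adds $O(Mr/B)=O(M/r)$ I/Os. ∎

**Layout.** Each item is passed to three components, in the following order.

1. The **archive** is a cascade with fan-out $2$ that never carries. Binary search on each level finds an exact count in $O(\log^2N)=O(B)$ I/Os. To **check** a key, we find its exact count and report it if the count exceeds $T-\Delta$.

2. The **watch list** is filled by the algorithm of Theorem 1, run with slack $\Delta'=\lfloor T/B^2\rfloor$. When that algorithm would report a key, the key becomes *watched* and is checked. It stays watched until a check reports it. At most $2H$ keys are ever watched. We keep the watched keys in a list, in a hash table, and in the structure of Lemma 3.

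3. The **trigger** works in phases of $n=MB^{\ell+2}$ items. Each phase uses a fresh copy of Lemma 2 with $c=1$ and $\sigma=\Delta/2$, so $g=\Theta(1+\Delta/\ell)$. Its carries enter a buffer in RAM.

To **resolve** a key, we discard its buffered carries, test whether it is watched, and check it if so. A key whose buffered carries stand for at least $\Delta/2$ occurrences is resolved at once through the hash table. When the buffer holds $M$ distinct keys, all are resolved through Lemma 3. At the end of a phase, we clear the buffer and check every watched key.

**Theorem 2.** *Under (1), there is an always-correct algorithm with expected amortized cost $O(\Psi+\frac1B\log\frac NM)$.*

*Proof.* It remains to analyze the algorithm just described.

*Correctness.* Conditions (b) and (c) hold by construction. After each step, a key has fewer than $\Delta$ unresolved occurrences from the current phase: fewer than $\Delta/2$ in the structure of Lemma 2, and fewer than $\Delta/2$ in the buffer.

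Suppose $x$ reaches count $T$ at step $t_1$ and is unreported at the end of that step. It is watched by then, so there is a last step $t_0\le t_1$ at which it was checked. Its count at $t_0$ was at most $T-\Delta$, so it occurs at least $\Delta$ times in steps $t_0+1,\dots,t_1$. In these steps no phase ends and $x$ is never resolved, since either would cause a check. This leaves at least $\Delta$ unresolved occurrences, a contradiction.

*I/O complexity.* Maintaining the archive and the watch list costs $O(\frac1B\log\frac NM)$ per item, because $\Delta'\ge B$. The structure of Lemma 2 in the trigger is within the claimed bound.

There are at most $2N/\Delta$ individual resolutions and at most $N/(gM)$ batches. The batches and the watched set do not depend on the hash functions. Hence the membership tests cost $O(N/\Delta+N/(gr))=O(N\Psi)$ in expectation.

A watched key is reported within $\Delta'$ further occurrences, so it is resolved $O(\Delta+\Delta')=O(\Delta')$ times while watched. Together with the checks on entry and at phase ends, this gives $O(H\Delta'+HN/n)=O(N/B^2)$ checks. They cost $O(N/B)$ I/Os. ∎

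**Summary.** Carries reduce the number of lookups per item to $O(\min\{1,\ell/\Delta\})$, and copies of the watch list make each lookup cost $O(\ell/L)$. The next two sections show that this product cannot be improved.

## 4 Hiding a Key in Many Epochs

In this section, fix a deterministic algorithm with at most $m=2Mw$ bits of RAM. One of these bits is called the **alarm**. Fix also an integer $g$, and call $g$ consecutive copies of a key a **token**.

**Parameters.** Let $D=4Bw$, and let $k$ be a positive multiple of $4$ with $D^k\le N$. Set
$$h=\frac k4,\qquad \tau=\frac{k\log D}{100\,w},\qquad n_j=mD^{9(k+1-j)}\quad(1\le j\le k).$$
Note that $k\le D$ and $\tau\le1/100$.

**Inputs.** The algorithm begins at a random *start* $\omega$, which consists of a time and a state. It then reads $k$ **epochs** $X_1,\dots,X_k$, where $X_j\in U^{n_j}$ is a sequence of $n_j$ tokens. We look at the alarm after epoch $k$.

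- In a **null** input, all tokens are uniform and independent of each other and of $\omega$.
- A **planted** input is defined relative to a fixed list $Z$ of keys. Draw a null input, a uniform entry $x$ of $Z$, and a uniform set $J$ of $h$ epochs. In each epoch of $J$, replace one uniformly chosen token by $x$.

Given a family $\mathcal F$ of subsets of $U$, call $Z$ **typical** if every $\Gamma\in\mathcal F$ contains at least a $\frac{|\Gamma|}{|U|}-\frac1{12}$ fraction of the entries of $Z$.

**Theorem 3.** *There is a family $\mathcal F$ of at most $2^{MD^{17k}}$ sets, depending only on the algorithm and the parameters, with the following property. Take any distribution of $\omega$ such that, on null inputs, each epoch $j$ costs at most $\tau n_j$ expected I/Os. Then, for every typical $Z$,*
$$\Pr_{\rm null}[\text{alarm}]+\Pr_{\rm planted}[\text{no alarm}]\ge D^{-5k}.$$

### 4.1 A tree of executions

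**Layout.** Let $K=D^4$ and $p=D^{-10}$. Take the complete $K$-ary tree of depth $k$, whose root carries $\omega$. Each node $v$ at depth $j\ge1$ receives an independent uniform input $X_v\in U^{n_j}$. We run the algorithm on $X_v$ from the final state of the parent of $v$, and let $R_v$ be the set of addresses accessed. The inputs along any fixed path are null, so $\mathbb E|R_v|\le\tau n_j$.

For each depth $j\ge1$ and each $a\in\{1,\dots,K\}$, draw an independent **sample** $C_{j,a}$ that contains each address independently with probability $p$. If $v$ has depth $j$ and is the $a$th child of its parent, put
$$C_v=C_{j,a},\qquad A_v=R_v\cup C_v,\qquad F_v=\bigcup_{u\text{ a proper descendant of }v}A_u .$$

The **signature** $s_v$ consists of the set $F_v$, together with the contents of RAM and of the blocks in $F_v$ after the run at $v$.

The **context** $E_v$ consists of $\omega$, the inputs of all proper ancestors and proper descendants of $v$, and all samples of depth greater than $j$. It is independent of $(X_v,C_v)$.

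**Substitute inputs.** For $X\in U^{n_j}$, let $R(X)$ be the set of addresses accessed when $X$ is run in place of $X_v$. Say that $X$ *matches* $v$ if this run leaves RAM and the blocks in $F_v$ as recorded in $s_v$.

For $R\subseteq A_v$, the **class** $\Omega_v(R)$ is the set of matching $X$ with $R(X)=R$. Let $\pi_v$ be the distribution on the union of the classes with $\pi_v(X)\propto p^{-|R(X)|}$. Let $\rho_v$ be its key density.

**Lemma 4.** *Let $v$ be a node at depth $j\ge1$.*

1. *Replace the final state of $v$ by any state that agrees with it on RAM and on $F_v$. Then $s_v$ is unchanged, and so are $A_u$, $s_u$, the classes of $u$, and $\pi_u$ for every proper descendant $u$. In particular, all of these are determined by $(E_v,s_v)$.*
2. *The law of $X_v$ given $(E_v,s_v,A_v)$ is $\pi_v$. Its law given $(E_v,s_v,R_v)$, with or without $A_v$, is uniform on $\Omega_v(R_v)$.*

*Proof.* The runs at descendants access only $F_v$. By induction on depth, they proceed identically from the two states, and their final states again agree on RAM and on $F_v$. Whether $X\in\Omega_u(R)$ depends only on $s_u$ and on the initial contents of RAM and of $A_u\cup F_u\subseteq F_v$. This proves part 1.

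By part 1, given $E_v$, the inputs that produce the signature $s_v$ are exactly the matching inputs. Moreover, for a fixed set $A$, the probability that $R(X)\cup C_v=A$ is proportional to $p^{-|R(X)|}\,\mathbf 1[R(X)\subseteq A]$. Bayes' rule gives part 2. ∎

**Lemma 5.** *Fix a path $v_1,\dots,v_k$ from a child of the root to a leaf. After generating the tree, draw $X'_j\sim\pi_{v_j}$ independently. Then $(\omega,X'_1,\dots,X'_k)$ has the null distribution, and running it ends with the same RAM content as the original run at $v_k$.*

*Proof.* The experiment is generated by independent variables: $\omega$, the inputs and the samples. For $j=1,\dots,k$ in turn, redraw the pair $(X_{v_j},C_{v_j})$ conditionally on $s_{v_j}$, $A_{v_j}$ and all the other independent variables. Each step preserves the law of the experiment.

Variables outside $(E_{v_j},X_{v_j},C_{v_j})$ are independent of this triple. So, by Lemma 4(2), the new input has law $\pi_{v_j}$. By Lemma 4(1), the step preserves $s_{v_j}$, and it preserves $s_{v_i}$ and $\pi_{v_i}$ for all $i>j$. Thus every new input is drawn from the original $\pi_{v_j}$, and $s_{v_k}$ never changes. ∎

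**Lemma 6.** *For a node $v$ at depth $j\ge1$,*
$$\begin{aligned}
I(X_v;s_v\mid E_v)&\le D^{-4}n_j,\\
I(X_v;s_v,A_v\mid E_v)&\le(1+10\tau\log D)\,n_j,\\
I(X_v;s_v,R_v\mid E_v)&\le(1+2\tau w)\,n_j .
\end{aligned}$$

*Proof.* Encode the final RAM content, and the address and final content of each block in $R_v\cap F_v$. A prefix code does this in at most $m+1+D|R_v\cap F_v|$ bits.

The context determines the parent's final state. Applying the encoded changes to that state gives one that agrees with the final state of $v$ on RAM and on $F_v$. By Lemma 4(1), simulating the descendants then recovers $s_v$.

The samples are independent of $R_v$, so
$$\mathbb E|R_v\cap F_v|\le kKp\,\tau n_j+\sum_{d=1}^{k-j}K^d\tau n_{j+d}\le3\tau D^{-5}n_j .$$
Since $n_j\ge mD^9$, the first bound follows.

Given $(X_v,E_v)$, the law of $A_v$ has relative entropy $|R_v|\log(1/p)$ with respect to the law of a sample. So revealing $A_v$ adds at most $10\tau n_j\log D$ to the information. Finally, the entropy of $R_v$ is at most $1+(w+1)\tau n_j$. ∎

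### 4.2 Hiding sets

If $\rho_v(x)$ is not too small, then the input at $v$ can be redrawn to contain $x$ without any later epoch noticing. We need this for keys of $Z$, which the algorithm may already know and treat specially. We therefore look for a large set of such keys that has a short description.

For a nonempty class $\Omega_v(R)$, let $\rho_{v,R}$ be the key density of its uniform distribution. Define
$$\bar\rho_{v,R}(x)=\rho_{v,R}(x)\cdot\mathbf 1\big[\rho_{v,R}(x)\le D^k\text{ and }|R|\le n_j\big],\qquad \bar\rho_v(x)=\mathbb E_{X\sim\pi_v}\,\bar\rho_{v,R(X)}(x).$$
Since $\pi_v$ is uniform within each class, $\bar\rho_v\le\rho_v$.

Draw $D^{2k+3}$ independent sets $R(X)$ with $X\sim\pi_v$, and average their functions $\bar\rho_{v,R}$. By Hoeffding's inequality, the average differs from $\bar\rho_v(x)$ by more than $1/D$ with probability at most $2e^{-2D}<2^{-w}$. So some list of sets is this accurate for all keys at once.

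Take the lexicographically first such list. The **hiding set** $S_v$ consists of the keys at which its average is at least $2/D$. It is determined by the classes of $v$, and
$$\bar\rho_v(x)\ge3/D\quad\Longrightarrow\quad x\in S_v\quad\Longrightarrow\quad\rho_v(x)\ge1/D. \tag{2}$$

Let $\mathbb P$ extend the experiment by an independent uniform key $x$. For a given node $v$, let $\mathbb Q$ instead take $x$ to be a uniformly chosen entry of $X_v$.

**Lemma 7.** *For every non-root node $v$, we have $\mathbb Q(x\in S_v\text{ and }\rho_v(x)\le D)\ge3/4$.*

*Proof.* Lemmas 1(3), 4(2) and 6 give
$$\mathbb Q(\rho_v(x)>D)\le\frac{2+10\tau\log D}{\log D}\le\frac1{10}+o(1),$$
$$\mathbb Q(\rho_{v,R_v}(x)>D^k)\le\frac{2+2\tau w}{k\log D}=\frac1{50}+o(1).$$
By Markov's inequality, $\mathbb Q(|R_v|>n_j)\le1/100$.

It remains to bound the event that $\rho_{v,R_v}(x)\le D^k$ and $|R_v|\le n_j$, yet $x\notin S_v$. By Lemma 1(1) with $Y=(s_v,A_v,R_v)$, its $\mathbb Q$-probability is
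$$\mathbb E_{\mathbb P}\big[\bar\rho_{v,R_v}(x)\mathbf 1[x\notin S_v]\big]=\mathbb E_{\mathbb P}\big[\bar\rho_v(x)\mathbf 1[x\notin S_v]\big]\le3/D .$$
The equality conditions on $(E_v,s_v,A_v,x)$, and the inequality uses (2). The four bounds sum to less than $1/4$. ∎

**Paths that hide a key.** Let $f_v(x)=0$ at leaves, and elsewhere let
$$f_v(x)=\max_{u\text{ a child of }v}\big(f_u(x)+\mathbf 1[x\in S_u]\big).$$
This is the largest number of hiding sets containing $x$ on one path below $v$. By symmetry, $V_j=\mathbb E_{\mathbb P}f_v(x)$ depends only on the depth $j$ of $v$.

**Lemma 8.** *For $1\le j\le k$, we have $V_{j-1}\ge V_j+1/2$.*

*Proof.* Fix a node at depth $j-1$ and a child $v$ of it. Let $G$ consist of $\omega$, the inputs of the proper ancestors of $v$, and the samples of depth greater than $j$. Put $y=f_v(x)+\mathbf 1[x\in S_v]$, which lies in $[0,k]$.

Siblings use different samples at depth $j$. So under $\mathbb P$, given $(G,x)$, the $K$ children yield independent copies of $y$. Let $q=q(G,x)$ be the least nonnegative integer with
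$$\mathbb P(y>q\mid G,x)\le D^{-3}.$$
Then $\mathbb P(y\ge q\mid G,x)>D^{-3}$. Since $K=D^4$, some child reaches $q$ except with probability $e^{-D}$. Hence
$$V_{j-1}\ge\mathbb E_{\mathbb P}\,q-ke^{-D}. \tag{3}$$

We bound $\mathbb E_{\mathbb P}\,q$ by passing to $\mathbb Q$. The pair $(G,x)$ has the same law under both measures, so $\mathbb E_{\mathbb P}\,q=\mathbb E_{\mathbb Q}\,q$.

By Lemma 4(1), both $f_v(x)$ and $q$ are functions of $(E_v,s_v,x)$. By Lemmas 1(2) and 6, the two laws of this triple are within distance $D^{-2}$. Therefore
$$\mathbb E_{\mathbb Q}f_v(x)\ge V_j-kD^{-2},\qquad \mathbb Q(f_v(x)>q)\le D^{-3}+D^{-2}.$$
Also, $y$ is a function of $(E_v,s_v,A_v,x)$, so Lemma 1(1) gives
$$\mathbb Q(y>q\text{ and }\rho_v(x)\le D)\le D\cdot\mathbb P(y>q)\le D^{-2}.$$

Let $y'=f_v(x)+\mathbf 1[x\in S_v\text{ and }\rho_v(x)\le D]$. The last two probability bounds imply $\mathbb Q(y'>q)\le3D^{-2}$. Using Lemma 7,
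$$\mathbb E_{\mathbb Q}\,q\ge\mathbb E_{\mathbb Q}\,y'-3kD^{-2}\ge V_j+\tfrac34-4kD^{-2}.$$
Combine this with (3) and $k\le D$. ∎

### 4.3 Proof of Theorem 3

Let $\Gamma=\{x:f_{\rm root}(x)\ge h\}$. Lemma 8 gives $V_0\ge k/2$. Since $f_{\rm root}\le k$, it follows that $\mathbb E\,|\Gamma|/|U|\ge1/3$.

**The family $\mathcal F$.** A nonempty class $\Omega_v(R)$ with $|R|\le n_j$ can be recovered by simulation from the following data:

- the starting time of the epoch;
- the initial and final RAM contents;
- the addresses in $R$ and their initial contents;
- which of these addresses lie in $F_v$, and their required final contents.

Blocks of $F_v\setminus R$ need not be described. A run with access set $R$ does not change them, and they already have the required contents because the class is nonempty.

So each function $\bar\rho_{v,R}$ has a description of $2Dn_1$ bits. (If $|R|>n_j$, the function is zero.) A hiding set is determined by $D^{2k+3}$ such functions, and $\Gamma$ is determined by at most $2D^{4k}$ hiding sets. In total, $\Gamma$ is described by at most
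$$4mD^{15k+4}\le MD^{17k}$$
bits. Let $\mathcal F$ be the family of all sets with such a description. It does not depend on $Z$ or on the distribution of $\omega$.

**Planting.** Let $x$ now be a uniform entry of a typical list $Z$, chosen independently of the tree. Since $\Gamma$ always lies in $\mathcal F$, we have $\Pr[x\in\Gamma]\ge\frac13-\frac1{12}=\frac14$.

By averaging, there are a fixed path $v_1,\dots,v_k$ and a fixed set $J$ of $h$ epochs such that
$$\Pr[x\in S_{v_j}\text{ for all }j\in J]\ge\gamma:=\tfrac14(2K)^{-k}.$$
Given $x$ and $J$, the planted distribution has density $\prod_{j\in J}\frac{|U|}{n_j}\#\{i:X_{j,i}=x\}$ with respect to the null distribution. Generate the null input as in Lemma 5, and write $\alpha=\Pr_{\rm null}[\text{alarm}]$. By (2),
$$\Pr_{\rm planted}[\text{no alarm}\mid J]=\mathbb E\Big[\mathbf 1[\text{no alarm at }v_k]\prod_{j\in J}\rho_{v_j}(x)\Big]\ge D^{-h}(\gamma-\alpha).$$
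A planted input uses this $J$ with probability at least $2^{-k}$. Therefore
$$\alpha+\Pr_{\rm planted}[\text{no alarm}]\ge2^{-k}D^{-h}\gamma=4^{-k-1}D^{-17k/4}\ge D^{-5k}.\qquad∎$$

## 5 A Lower Bound for Online Event Detection

Theorem 3 forces only a small error probability. In this section we repeat the experiment often enough, within one stream, that a cheap algorithm almost surely errs.

**Hard prefixes.** Let $z+n\le N$ and $g\le\Delta$. A hard prefix begins with a list $Z$ of $z$ independent uniform keys, each written $T-\Delta$ times. It continues with at most $n$ tokens of size $g$. These are independent uniform keys, except where we plant entries of $Z$.

A prefix is **clean** if its independently drawn keys are distinct and no entry of $Z$ is selected for planting twice. Two independent keys coincide with probability at most $N^2/2^w\le1/N$. Since $g\le T-\Delta$, only planted keys may be reported on a clean prefix.

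In the next two lemmas, suppose that on every clean prefix used in the proof, an algorithm is correct with probability at least $2/3$ and makes at most $C$ expected I/Os in total. We may assume $C\le N$.

Halt the algorithm before it exceeds $100C$ I/Os. The counter for this fits within $m$ bits of RAM, along with an alarm bit. In each distribution below, the prefix is clean with probability $1-o(1)$. So with probability at least $0.65$, the prefix is clean and the modified algorithm is correct on it.

The first lemma is a version of the usual space argument for filters [3].

**Lemma 9.** *If $g=\Delta$ and $z\ge20m$, then $C=\Omega(n)$.*

*Proof.* Use $n$ uniform tokens, and fix an index $i$. Let $S$ be the set of keys that, as token $i$, would cause no I/O and no report. This set is determined by the random string and the RAM content before the token.

If token $i$ is replaced by a uniform entry $x$ of $Z$, then the count of $x$ goes from $T-\Delta$ to $T$ during that token. So $\Pr[x\in S]\le0.35$. By Lemma 1(2), a uniform key lies in $S$ with probability at most $0.35+\sqrt{m/z}\le0.6$.

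A uniform token causes a report with probability at most $0.35$. It therefore causes an I/O with probability at least $0.05$. Summing over $i$ gives $100C\ge n/20$. ∎

**Lemma 10.** *Let $k,h,\tau$ be as in Section 4. If $g=\lceil\Delta/h\rceil$ and $MD^{18k}\le z\le n$, then $C=\Omega(\tau n)$.*

*Proof.* *The distribution.* Use $t=\lfloor n/(4n_1)\rfloor$ **trials** of $4n_1$ tokens each. The bounds on $n$ give $t\ge2D^{6k}$. Each trial draws a uniform offset in $\{0,\dots,2n_1-1\}$, and its $k$ epochs begin after that many tokens. They fit because $\sum_jn_j\le2n_1$.

Independently, each trial is planted as in Section 4 with probability $\psi=D^{6k}/t\le1/2$. Otherwise it is null, and its tokens do not depend on the offset. Two trials select the same entry of $Z$ with probability at most $D^{12k}/z=o(1)$.

Let the alarm record whether a report has been made during the current trial. A trial is a **mistake** if, after epoch $k$, the alarm is on in a null trial or off in a planted trial.

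On a clean prefix, a planted key begins its trial with count $T-\Delta$ and gains $hg\ge\Delta$ occurrences by the end of epoch $k$. A correct algorithm reports it in that interval and at no other time. So with probability at least $0.65$ there is no mistake.

*The list is typical.* Condition on the random string, which fixes the family $\mathcal F$ of Theorem 3. By Hoeffding's inequality, $Z$ fails to be typical with probability at most $2^{MD^{17k}}e^{-z/72}=o(1)$.

*Cheap trials cause mistakes.* The *history* of a trial consists of the random string, $Z$, and the earlier trials. Call the trial **cheap** if, given its history, a null trial would cost at most $2\tau n_1$ expected I/Os.

Fix such a history, and let $\omega$ be the time and state at the offset. Each token position falls in epoch $j$ for at most $n_j$ of the $2n_1$ offsets. So on null inputs, epoch $j$ costs at most $\tau n_j$ expected I/Os. If $Z$ is typical, Theorem 3 shows that the trial is a mistake with conditional probability at least $\psi D^{-5k}=D^k/t$.

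Consider the event that $Z$ is typical, at least $t/2$ trials are cheap, and there is no mistake. Its probability is at most $(1-D^k/t)^{t/2}=o(1)$. Hence, with probability at least $1/2$, more than $t/2$ trials are not cheap.

Given its history, a trial that is not cheap is null with probability at least $1/2$, so its expected cost is at least $\tau n_1$. Thus $100C\ge\frac t4\tau n_1=\Omega(\tau n)$. ∎

**Theorem 4.** *Assume (1) and $\phi\le1/(100Mw)$. Every algorithm that is correct on each stream with probability at least $2/3$ makes $\Omega(N\Psi)$ expected I/Os on some stream.*

*Proof.* Take $z=\lfloor N/(2T)\rfloor\ge20m$ and $n=\lfloor N/(2g)\rfloor\ge z$. Every hard prefix then extends to a stream of length $N$. Lemma 9 gives $\Omega(N/\Delta)$.

Note that $B\le D\le B^2$. If $z<MD^{72}$, then $\ell=O(1)$ and $\Psi=O(1/\Delta)$, so we are done.

Otherwise, let $k$ be the largest multiple of $4$ with $MD^{18k}\le z$. Then $k=\Theta(\ell)$. By (1) we have $w=\Theta(L\log B)$, so $\tau=\Theta(\ell/L)$. Lemma 10 gives
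$$\Omega(\tau N/g)=\Omega\Big(N\,\frac\ell L\min\Big\{1,\frac\ell\Delta\Big\}\Big).\qquad∎$$

**Exact reporting.** With $\Delta=1$, Theorems 2 and 4 show that the OEDP costs $\Theta(1)$ I/Os per item for $2\le T\le N/(100Mw)$. So the condition $\phi>1/M$ of [2] cannot be weakened by more than a factor of $O(w)$ while keeping a subconstant cost.

## 6 Power-Law Distributions

Fix a constant $\theta>2$. A stream with $u$ distinct keys is a **power-law stream** with exponent $\theta$ if, for every integer $i\ge1$, exactly $\lfloor u\,i^{1-\theta}\rfloor$ keys occur at least $i$ times. This is a discrete form of the tail law used in [2]. The order of the items is arbitrary, and $N=\Theta(u)$.

**Theorem 5.** *Assume (1) and $T^{\theta-1}\le(N/M)^{1-\Omega(1)}$, and let $\Psi_\theta=\min\{1,L/\Delta\}^{\theta-1}$. On power-law streams with exponent $\theta$, an always-correct algorithm achieves expected amortized cost $O(\Psi_\theta+\frac1B\log\frac NM)$. Every algorithm that is correct with probability at least $2/3$ on each such stream has expected amortized cost $\Omega(\Psi_\theta)$ on one of them.*

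*Proof.* For the upper bound, run the algorithm of Theorem 1 with $c=\theta-1$ in Lemma 2. The number of carries is at most
$$\sum_x\Big\lfloor\frac{\mathrm{count}(x)}g\Big\rfloor\le\sum_{i\ge1}u\,(ig)^{1-\theta}=O(Ng^{1-\theta})=O(N\Psi_\theta).$$

For the lower bound, take
$$z=\big\lfloor\tfrac12u\,(T+w)^{1-\theta}\big\rfloor,\qquad n=\lfloor u\,g^{1-\theta}\rfloor-z .$$
The assumptions give $z/M=N^{\Omega(1)}$. For any $g\le\Delta$, we have $n\ge z$ and $n=\Theta(Ng^{1-\theta})$.

In a clean prefix from either lemma, $z$ keys have count at most $T+w$, since $h\lceil\Delta/h\rceil<\Delta+h$ and $h\le w$. At most $n$ other keys appear, each with count $g$. A power-law stream has at least $z$ keys of count at least $T+w$, and $z+n$ keys of count at least $g$. So every clean prefix extends to a power-law stream, and both lemmas apply.

If $z<MD^{72}$, then $L=O(1)$, and Lemma 9 gives $\Omega(N\Delta^{1-\theta})=\Omega(N\Psi_\theta)$. Otherwise, choose $k$ as in Theorem 4. Then $k=\Theta(L)$ and $\tau=\Theta(1)$, so Lemma 10 gives $\Omega(Ng^{1-\theta})=\Omega(N\Psi_\theta)$. ∎

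## 7 Conclusion

At small thresholds, immediate reporting pays for each age scale in which a key's occurrences can lie. An algorithm must divide its slack among these scales, because a key can hide in a constant fraction of them at once.

Two ranges remain open here. For $\Delta>B/\log N$, the additive ingestion term can exceed our lower bound. For $\phi>1/(100Mw)$, we prove only the upper bound. The constants in Section 4 are also large, so our results are asymptotic and give no numerical prediction for Firehose.
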